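# QUASI-POLYNOMIAL BOUNDS FOR DISCRETE RATIONAL APPROXIMATION WITHOUT A SIGN CONDITION ON THE DENOMINATOR

Claude

*Autonomous unpublished manuscript*

**Abstract.** The global convergence of the differential correction algorithm depends on the denominator being positive at the data points. Without this condition the problem is nonconvex, and linear programming matches the errors of degree $n$ by using degree $2n$. We consider $d$ functions, given at $N$ real points, that are approximated with a common denominator. We prove that any error attainable with degree $n$ can be matched to within a factor $1+\eta$ by degree $(1+\varepsilon)n$, in time $2^{O(L^5/\varepsilon)}$ times a polynomial in the input length. Here $L=\lceil\log_2(2d\kappa/\eta)\rceil$, and $\kappa$ is the ratio of the diameter of the points to their least spacing. This holds for real or complex data in the $\ell_\infty$, $\ell_2$ and $\ell_1$ norms. Assuming the exponential time hypothesis, we also prove that no algorithm for the real $\ell_\infty$ problem that is polynomial in the input length and $\log(1/\eta)$ achieves degree $(2-\varepsilon)n$ when $d\le\log_2N$, or degree $(3/2-\varepsilon)n$ when $d=1$. These lower bounds apply to inputs on which our algorithm is quasi-polynomial.

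**1. Introduction.** Let functions $f_1,\dots,f_d$ be given at real points $x_1<x_2<\dots<x_N$. By an approximation of degree $n$ we mean a set of rational functions

$$R_i(x)=P_i(x)/Q(x),\qquad \deg P_i\le n,\quad \deg Q\le n,\qquad i=1,\dots,d,\tag{1.1}$$

subject only to the condition

$$Q(x_t)\ne0,\qquad t=1,\dots,N.\tag{1.2}$$

Its error $\|f-R\|$ is the $\ell_\infty$, $\ell_2$ or $\ell_1$ norm of the $Nd$ numbers $f_i(x_t)-R_i(x_t)$. The values and coefficients are either all real or all complex. The classical problem has $d=1$.

For real data and the $\ell_\infty$ norm, replacing (1.2) by $Q(x_t)>0$ makes every bound on the error a system of linear inequalities. This is the setting of the differential correction algorithm of Cheney and Loeb [5]. Barrodale, Powell and Roberts [4] proved that its errors tend to the infimum from every admissible start, and do so quadratically in the normal case. However, positivity forbids a simple pole that lies alone between two data points, and it is not a natural condition for complex data.

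Much less is known under (1.2). The methods in common use, such as AAA–Lawson [14] and vector fitting [11], have no global guarantee. Dual methods certify optimality when a sufficient condition happens to hold (see [17], and [18] for a common denominator). For the related problem of stable approximation on the circle, the Hankel-norm method [9] has an error bound that loses a factor depending on the order. The exact scalar problem has recently been shown to be NP-hard when the degree may not be increased [19].

We ask what increase in the degree restores a global guarantee. For $\lambda\ge1$, let $T(\lambda)$ be the following task.

> The input consists of the data, the integer $n$, and numbers $\Delta>0$ and $0<\eta\le1$. It is promised that some approximation of degree $n$ has error at most $\Delta$. Find an approximation of degree at most $\lambda n$ whose error is at most $(1+\eta)\Delta$.

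All input numbers have rational real and imaginary parts, and $S$ denotes the input length in bits. We put

$$\kappa=\frac{x_N-x_1}{\min_t(x_{t+1}-x_t)},\qquad L=\lceil\log_2(2d\kappa/\eta)\rceil.\tag{1.3}$$

Two remarks on the real $\ell_\infty$ problem are elementary. First, $T(1)$ can be solved by one linear program for each sign pattern of $Q$, but there are $\sum_{j\le n}\binom{N-1}{j}$ patterns. Second, because $P_i/Q=P_iQ/Q^2$, the task $T(2)$ is solved in polynomial time by the single linear system

$$|f_i(x_t)Q(x_t)-P_i(x_t)|\le\Delta Q(x_t),\qquad Q(x_t)\ge1,\qquad \deg P_i,\ \deg Q\le2n.\tag{1.4}$$

We know of no earlier guarantee, for any $\lambda<2$, whose cost is less than exponential in $n$.

In § 2 we show that every $\lambda>1$ can be achieved in quasi-polynomial time, provided that $L$ is bounded by a power of $\log N$. We then show, under the exponential time hypothesis, that this cannot be improved to polynomial time. Indeed, when $d$ may be as large as $\log_2N$, the factor 2 given by (1.4) is the best that polynomial time allows. Some examples and the limits of these results are discussed in § 3.

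**2. Theory.** Theorem 1 gives the algorithm, and Theorem 2 gives the lower bounds. Their proofs are independent, and each has its own notation.

We first explain the idea of Theorem 1. On a short run of data points, the unknown denominator can be guessed accurately, and then the problem on that run is convex. Thus we can find, for each run, polynomials of the full degree $n$ that approximate well there. Adding the resulting rational functions would add their degrees. Instead we combine numerators and denominators separately, with polynomial weights, so only the degree of the weights is added to $n$. This works if the local denominators have compatible sizes. Their sizes need be known only roughly far from their own runs, so few guesses are required. The pattern of recursive division with coarse guesses is familiar from geometric approximation schemes [2], and the weights are built from the products of Newman [15].

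THEOREM 1. *Let $0<\varepsilon\le1$. For real or complex data, and for each of the three norms, there is a deterministic algorithm that solves $T(1+\varepsilon)$ in $2^{O(L^5/\varepsilon)}S^{O(1)}$ bit operations. The implied constants are absolute.*

*Proof.* If $n=0$ the problem is convex, and if $n\ge N-1$ we interpolate by polynomials. Therefore we assume $1\le n\le N-2$, and we scale so that $x_1=0$ and $x_N=1$. We define

$$\tau=\frac{\eta}{100Nd},\qquad \delta=\frac{\tau}{500nN\kappa},\qquad Y_t=\{x_t+j\delta/n:\ j=0,\dots,n\}.\tag{2.1}$$

Since $N\le\kappa+1$, the logarithms of $N$, $1/\tau$ and $1/\delta$ are $O(L)$.

Let $P_i^*/Q^*$ be the promised approximation, and let $\zeta_j$ be the zeros of $Q^*$. These may be arbitrarily near to data points, which requires some care. We call the index $t$ *singular* if $|Q^*(x_t)|<\frac12\max_{Y_t}|Q^*|$, and then we let $y_t\in Y_t$ attain the maximum. Otherwise $t$ is *regular*, and $y_t=x_t$. We put $w_t=\log_2|Q^*(y_t)|$, and we normalize so that $w_1=0$. A *run* is a set of consecutive indices.

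LEMMA 1. *We have $\sum_t|w_{t+1}-w_t|=O(nL)$. Further, the indices can be divided into $O(nL)$ runs, called pieces, such that each piece $\{s,\dots,s'\}$ either is a single index, or consists of regular indices and satisfies*

$$(x_{s'}-x_s)\sum_j|x_s-\zeta_j|^{-1}\le\tfrac14.\tag{2.2}$$

*Proof of lemma.* Call $t$ *close* if some zero is within $4n\delta$ of $x_t$. There are at most $n$ close indices, and all other indices are regular because $(1+1/(4n))^n<2$. We use the bound

$$\int_0^1\sum_j\frac{dx}{|x-\zeta_j|+\delta}\le2n\log(1+1/\delta)=O(nL).\tag{2.3}$$

Let $c^*$ be the leading coefficient of $Q^*$, and let $W(x)=\log_2|c^*|+\sum_j\log_2(|x-\zeta_j|+\delta)$. By (2.3) the variation of $W$ on $[0,1]$ is $O(nL)$.

Each $Y_t$ has $n+1$ members, so it contains a point $y_t'$ at distance at least $\delta/(2n)$ from every zero. We take $y_t'=x_t$ when $t$ is not close. Then

$$0\le W(x_t)-w_t\le\sum_j\log_2\Big(1+\frac{2\delta}{|y_t'-\zeta_j|}\Big),$$

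except that 1 is added to the right side when $t$ is close. For each $j$, at most one $y_t'$ is within $1/(4\kappa)$ of $\zeta_j$. Hence the sum of these bounds over $t$ is $O(n\log 2n)$, which proves the first statement.

Make each close index a piece, and group the others from left to right into maximal runs satisfying (2.2). Consider such a run that is not ended by a close index or by the index $N$, and put $g=\sum_j|x_s-\zeta_j|^{-1}$. The interval $[x_s,x_s+1/(4g)]$ ends before the next piece begins. On it $|x-\zeta_j|+\delta\le\frac32|x_s-\zeta_j|$ for every $j$, so it contributes at least $1/6$ to (2.3). The lemma follows.

Let $\mu_t$ be $|w_{t+1}-w_t|$, increased by 1 if $t$ and $t+1$ are in different pieces. For a run $J$, let $\mu(J)$ be the sum of $\mu_t$ over the pairs $t,t+1$ in $J$. By Lemma 1, $\mu(\{1,\dots,N\})\le V_0$, where $V_0$ is a fixed multiple of $nL$. In particular $|w_t|\le V_0$.

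Let $c$ be a small absolute constant, and let $D$ be the greatest integer such that $2^D\le\max(1,c\varepsilon n/L^2)$. We define

$$\theta=c\varepsilon/L^3,\qquad V_a=2^{-a}V_0,\qquad A_a=\lceil\theta V_a\rceil+1,\qquad a=0,\dots,D.\tag{2.4}$$

Then $D\le L$ and $V_D=O(L^3/\varepsilon)$. The algorithm makes three kinds of guess.

First, if $|J|\ge2$ and $\mu(J)\le V_a$, then cutting at a weighted median divides $J$ into two nonempty runs, each with $\mu\le V_{a+1}$.

Second, such a run $J$ can be divided greedily into at most $1+1/\theta$ runs with $\mu\le\theta V_a$. Hence there is an integer-valued step function $\omega$ on $J$, with at most $1+1/\theta$ steps and with $|\omega_t|\le V_0+1$, such that

$$\omega_t-A_a\le w_t\le\omega_t,\qquad t\in J.\tag{2.5}$$

There are $2^{O(L/\theta)}$ candidates for the cut and the step function.

Third, a *profile* on $J$ marks each $t\in J$ as regular or singular, specifies $y_t\in Y_t$ (with $y_t=x_t$ if the mark is regular), and specifies a number $\hat q_t\ne0$. We can list $2^{O(L^5/\varepsilon)}$ profiles so that, if $\mu(J)\le V_D$, one of them has the true marks and points and satisfies

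$$|Q^*(y_t)-\hat q_t|\le\tau|\hat q_t|,\qquad t\in J.\tag{2.6}$$

Indeed, $J$ meets at most $V_D+1$ pieces, and $O(L^2)$ bits describe each of them. A single index needs its mark, its point, and a floating point number of $O(L)$ bits. On any other piece,

$$Q^*(x_s+(x_{s'}-x_s)z)=Q^*(x_s)\prod_j(1+c_jz),\qquad \sum_j|c_j|\le\tfrac14,\quad 0\le z\le1.$$

The product has modulus at least $3/4$, and its $k$th coefficient has modulus at most $4^{-k}$. Therefore it is enough to give $s$, $s'$, $Q^*(x_s)$ and $O(L)$ coefficients, each to $O(L)$ bits.

*The search.* The algorithm is recursive, and it starts with the run $\{1,\dots,N\}$ at depth 0. At depth $a<D$, a call on a run with at least two indices tries every cut and every step function, and calls itself on the two parts. Any other call is a *leaf*.

A leaf $J$ inherits a run $J_a$ and a step function $\omega^{(a)}$ from its ancestor at each smaller depth $a$. It tries every listed profile that satisfies

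$$|\hat q_t|\ge2^{\omega_t^{(a)}-A_a-1},\qquad t\in J,\tag{2.7}$$

for all its ancestors. For each such profile it seeks polynomials $P_i,Q$ of degree at most $n$. Writing $E_{it}=P_i(x_t)-f_i(x_t)Q(x_t)$, the constraints are

$$|Q(y)|\le2^{\omega_t^{(a)}+1},\qquad |E_{it}|\le\Delta2^{\omega_t^{(a)}},\qquad t\in J_a,\ y\in Y_t,\tag{2.8}$$

for every ancestor, together with

$$|Q(y_t)-\hat q_t|\le\tau|\hat q_t|,\qquad |E_{it}|\le2\Delta|\hat q_t|,\qquad t\in J,\tag{2.9}$$

$$|Q(x_t)|\le0.6|\hat q_t|,\qquad t\in J\text{ marked singular}.\tag{2.10}$$

The objective is the norm of the *residuals* $r_{it}=|E_{it}/\hat q_t|$, taken over the indices of $J$ that are marked regular.

This is a convex program, and its feasible set is bounded because $N>n$. In polynomial time the ellipsoid method [10] either reports correctly that it is infeasible, or returns a point that satisfies the constraints with their right sides enlarged by one per cent, and whose objective exceeds the minimum by at most $\tau\Delta/N$. Every call keeps, among its successful trials, one for which the norm of all the residuals below it is least.

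The total work is $(2^{O(L/\theta)})^D\,2^{O(L^5/\varepsilon)}S^{O(1)}$, as claimed. When all the guesses are correct, (2.5) and (2.6) show that (2.7) holds and that $(P^*,Q^*)$ is feasible at every leaf. Hence the search returns a tree whose residuals satisfy

$$\|r\|\le(1+2\tau)\Delta.\tag{2.11}$$

From now on the marks, the points $y_t$ and the numbers $\hat q_t$ are those of the returned tree, which need not be the true ones. Let $(P^J,Q^J)$ be the solution at its leaf $J$.

*Joining the solutions.* Consider an internal node at depth $a$, and let $m$ be the midpoint of the two data points at its cut. We define

$$\pi^\pm(x)=\prod_{j=0}^{\lceil\log_24\kappa\rceil}\big(2^{-j}\pm(x-m)\big)^{2B_a},\qquad B_a=A_a+3+\lceil\log_2(N/\tau)\rceil.\tag{2.12}$$

If $y$ belongs to some $Y_t$, then $z=|y-m|$ is in $[1/(4\kappa),2]$. All the ratios $|2^{-j}-z|/(2^{-j}+z)$ are at most 1, and one of them is at most $1/3$. Thus $\pi^-(y)\le2^{-B_a}\pi^+(y)$ if $y>m$, and the roles are exchanged if $y<m$.

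Let $\beta$ be the product of $\pi^++\pi^-$ over all internal nodes. If $c$ is small enough, then

$$\deg\beta=O\Big(\sum_{a<D}2^aL(\theta V_a+L)\Big)=O\big(nL^3\theta+(2^D-1)L^2\big)\le\varepsilon n.\tag{2.13}$$

For a leaf $J$, let $\chi_J$ be the product over its ancestors of $\pi^\pm/(\pi^++\pi^-)$, the sign being $+$ when $J$ is to the right of the cut. These functions are nonnegative, their sum is 1, and each $\beta\chi_J$ is a polynomial. We put

$$(P,Q)=\beta\sum_J\chi_J\,(P^J,Q^J),\tag{2.14}$$

which has degree at most $(1+\varepsilon)n$.

Let $t\in J$, and let $J'$ be another leaf, whose last common ancestor with $J$ has depth $a$. By (2.7) and (2.8), $|Q^{J'}|\le2^{A_a+3}|\hat q_t|$ on $Y_t$, and the quantity $E_{it}$ for $J'$ is at most $\Delta$ times this bound in modulus. Also $\chi_{J'}\le2^{-B_a}$ on $Y_t$. Therefore all the other leaves together contribute at most $\tau|\hat q_t|$ to $Q/\beta$, and at most $\tau\Delta|\hat q_t|$ to $(P_i-f_iQ)/\beta$. Moreover $\chi_J\ge1-\tau$ on $Y_t$. It follows that

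$$\Big|\frac{Q(y_t)}{\beta(y_t)}\Big|\ge(1-5\tau)|\hat q_t|,\qquad \Big|\frac{(P_i-f_iQ)(x_t)}{\beta(x_t)}\Big|\le(r_{it}+2\tau\Delta)|\hat q_t|,\tag{2.15}$$

where $r_{it}$ is read as $2.02\Delta$ for singular $t$. For singular $t$ we also have

$$|Q(x_t)/\beta(x_t)|\le0.63|\hat q_t|.\tag{2.16}$$

These inequalities have some slack. Hence we may add a small rational constant of polynomial length to $Q$, so that they remain true and (1.2) holds.

*The singular indices.* Inequality (2.15) bounds the error at the regular indices. We show that the error at the others can be removed by changing only the numerators.

Let $t$ be singular. On $Y_t$, each factor of $\beta$ is within a factor $1+\tau/N$ of its larger term, whose linear factors are at least $1/(4\kappa)$. Therefore

$$\beta(x_t)/\beta(y_t)\le(1+\tau/N)^N(1+4\kappa\delta)^n\le1.1.$$

Put $\rho=40n\delta$, and write $Q=G_tH_t$, where $G_t$ is monic and carries the zeros of $Q$ within distance $\rho$ of $x_t$. Both factors are real if $Q$ is real. Since $\deg Q\le2n$, we have $|H_t(y_t)/H_t(x_t)|\le1.06$. Now (2.15) and (2.16) give $|G_t(x_t)|<|G_t(y_t)|$, so the degree $k$ of $G_t$ is positive. Further, the number $c_{it}=(P_i-f_iQ)(x_t)/H_t(x_t)$ satisfies

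$$|c_{it}|\le3\Delta|G_t(y_t)|\le3\Delta(2\rho)^k.$$

Subtracting $c_{it}H_t$ from $P_i$ makes the error at $x_t$ zero. At any other data point $x_s$ it changes $R_i$ by

$$|c_{it}/G_t(x_s)|\le3\Delta(4\rho\kappa)^k\le\tau\Delta/N.$$

After all these subtractions, the error is at most $\tau\Delta$ at each singular index, and at most $(r_{it}+2\tau\Delta)/(1-5\tau)+\tau\Delta$ at each regular one. By (2.11) its norm is at most $(1+20Nd\tau)\Delta\le(1+\eta/2)\Delta$.

It is not necessary to factorize $Q$. We have shown that good numerators exist for this denominator, so one linear approximation problem, solved to accuracy $\eta\Delta/2$, completes the calculation. Theorem 1 is proved.

We turn to the lower bounds. We use the exponential time hypothesis in the form that no deterministic algorithm decides the satisfiability of 3-CNF formulas with $m$ clauses in time $2^{o(m)}$ (see [13]).

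THEOREM 2. *Assume the exponential time hypothesis, and let $0<\varepsilon<\frac12$. There are positive constants $c$ and $C$, depending on $\varepsilon$, such that no deterministic algorithm with running time $O(\exp((\log S)^{1+c}))$ solves either of the following tasks, for real data and the $\ell_\infty$ norm, on all inputs with $L\le(\log N)^C$:*

(a) *$T(2-\varepsilon)$ with $d\le\log_2N$;*

(b) *$T(\frac32-\varepsilon)$ with $d=1$.*

The idea is that a tight cluster of data points can use up one pole, and at the same time force the rest of the approximation to take a value from a prescribed list. We distribute a formula among many such lists, as in the "birthday" reductions of [1]. An algebraic lemma then shows that values which fit a rational function of low degree must include many that are mutually consistent. This lemma is in the spirit of the low-degree test of Arora and Sudan [3], and its differentiation argument is an elementary form of the one behind the Grauert–Mülich theorem [16].

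*Proof.* Implied constants may now depend on $\varepsilon$. By the quasi-linear PCP theorem of Dinur [8], with the usual reduction to bounded occurrence, there is a constant $\gamma>0$ with the following property. A 3-CNF formula with $m$ clauses can be converted in polynomial time to one with $U\le m(\log m)^{O(1)}$ clauses, in which each variable occurs a bounded number of times. Satisfiable formulas remain satisfiable, and otherwise every assignment violates at least $\gamma U$ clauses. We work with the new formula, and we assume that $U$ is large.

Put $u=\lceil2/\varepsilon\rceil$ and $\varepsilon_1=\varepsilon/(2u)$, and fix an integer $r\ge2$ with $2(1-\varepsilon_1)^r<\gamma$. Let $q$ be the largest power of two not exceeding $U^{1/(4r)}$. We take $d=\lceil q^{9/10}\rceil$ in case (a), $d=1$ in case (b), and

$$k=\lfloor q^{1/20}\rfloor,\qquad e=\lceil q^{1/4}\rceil,\qquad n=q+dk=(1+o(1))q.\tag{2.17}$$

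*The lists.* We call the integers $1,\dots,q$ *sites*. We assign an $r$-tuple of sites to each clause, and say that the clause and its variables belong to these sites. We require that no tuple be used more than $2U/q^r$ times, and that any two distinct sites share $O(U/q^2)$ variables.

To achieve this, choose the tuples uniformly and four-wise independently. For $s\ne t$, count the ordered pairs of clauses, possibly equal, that share a variable and belong to $s$ and $t$ respectively. This count has mean $O(U/q^2)$. These counts, and the numbers of uses of the tuples, have variance $O(U)$. By Chebyshev's inequality, the probability that any of them exceeds its mean by $U/q^r$ is $O(q^{3r}/U)<1$. Thus a suitable choice is found by searching a four-wise independent family of polynomial size.

Each site has $O(U/q)$ variables. Given an assignment, let the *label* $a_{st}=a_{ts}$ be the integer whose binary digits are the values of the variables shared by $s$ and $t$.

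We associate with site $s$ the line

$$\ell_s(x,y)=y-sx+s^e=0.\tag{2.18}$$

Two of these lines meet at an integer point $(x_{st},y_{st})$. No three are concurrent, because $s^e$ is strictly convex for $s>0$. Cover all pairs of sites by $O(q^2/k^2)$ sets $G_\nu$ of at most $k$ sites, for example by unions of two blocks of size at most $k/2$. Following the interpolation formula of Chung and Yao [6], we define

$$F_\nu=\sum_{s<t\ \text{in}\ G_\nu}a_{st}\prod_{l\in G_\nu\setminus\{s,t\}}\ell_l,\qquad F=\sum_\nu W^\nu F_\nu.\tag{2.19}$$

If $s,t\in G_\nu$, then $F_\nu(x_{st},y_{st})$ is a known nonzero multiple of $a_{st}$. Since $q^8\le U$, the coefficients of every $F_\nu$ and its values at all intersection points have $O(U/q^2)$ bits. We choose the integer $W=2^{O(U/q^2)}$ larger than three times a bound on these values. By reading one digit in balanced base $W$, we obtain a fixed rule that recovers $a_{st}$ from $F(x_{st},y_{st})$.

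The restriction $F(x,sx-s^e)$ has degree at most $k$, and its integer coefficients obey a bound $2^{O(U/k^2)}$ that is independent of the assignment. Consider all integer polynomials $H$ with these bounds on the degree and coefficients. We include $H$ in the list $\mathcal L_s$ if the labels recovered from the values $H(x_{st})$, $t\ne s$, come from an assignment to the variables of $s$ that satisfies all the clauses of $s$. The lists are computed in time $2^{O(U/k)}$, and they have two properties.

(I) If the formula is satisfiable, then some $F$ of degree at most $k$ has its restriction to $\ell_s$ in $\mathcal L_s$ for every $s$.

(II) If there are $H_s\in\mathcal L_s$, for at least $\varepsilon_1q$ sites, such that $H_s(x_{st})=H_t(x_{st})$ for all pairs of these sites, then the formula is satisfiable.

For (II), note that the corresponding local assignments agree with one another. Together they satisfy all but at most $2(1-\varepsilon_1)^rU<\gamma U$ clauses. By (I), we may assume that no list is empty.

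The line $y=\alpha x+\beta$ meets $\ell_s$ at the abscissa

$$\sigma_s=(\beta+s^e)/(s-\alpha).\tag{2.20}$$

LEMMA 2. *Let $\alpha,\beta$ be indeterminates, let $K=\mathbb C(\alpha,\beta)$, and let $H_1,\dots,H_q\in\mathbb C[x]$ have degree at most $k$. Suppose that $A_0,\dots,A_d\in K[x]$ are not all zero, have degree at most $j$, and satisfy*

$$A_i(\sigma_s)=H_s(\sigma_s)^iA_0(\sigma_s),\qquad i=1,\dots,d,\quad s=1,\dots,q.\tag{2.21}$$

*Suppose that $j\le(1-\varepsilon/2)q$ in case* (a), *and $j\le(1-\varepsilon)q/2$ in case* (b). *If $q$ is large, then $H_s(x_{st})=H_t(x_{st})$ for all pairs from some set of at least $\varepsilon_1q$ sites.*

*Proof of lemma.* We have $A_0\ne0$, for otherwise every $A_i$ has $q>j$ zeros. We first find an irreducible $\Phi\in K[x,Y]$, of degree $\delta$ in $x$ and $\rho\ge1$ in $Y$, and a set $I$ of sites, such that

$$\Phi(\sigma_s,H_s(\sigma_s))=0\ \ (s\in I),\qquad |I|\ge\varepsilon_1q,\qquad |I|>\rho(2\delta+1)+2k.\tag{2.22}$$

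In case (b), divide $A_0Y-A_1$ by the greatest common divisor of $A_0$ and $A_1$, whose degree is $g$ say. Let $I$ consist of the sites where this divisor is nonzero. Then $\rho=1$, $\delta\le j-g$, and $|I|\ge q-g\ge2\delta+\varepsilon q$, which gives (2.22).

In case (a), consider the Hankel matrix $(A_{i+l})$, where $0\le i\le d-u$ and $0\le l\le u$. Its rank at each $\sigma_s$ is at most one, so its minors of order $u+1$ vanish there to order $u$. Since $(u+1)j<uq$, these minors are zero. Let $\rho$ be least such that columns $0,\dots,\rho$ are dependent over $K(x)$. Then $1\le\rho\le u$. Let $\Phi_0,\dots,\Phi_\rho\in K[x]$ be coprime coefficients of the dependence, let $\delta$ be their greatest degree, and put $\Phi=\sum\Phi_lY^l$. The first row shows that $\Phi(\sigma_s,H_s(\sigma_s))=0$ whenever $A_0(\sigma_s)\ne0$, which holds for at least $\varepsilon q/2$ sites.

To bound $\delta$, form the band matrix with $d-u+1$ columns whose $d-u-\rho+1$ rows are the shifts of $(\Phi_0,\dots,\Phi_\rho)$. A matrix formed by the shifts of a nonzero vector has full row rank. Applying this remark at every value of $x$, and also to the coefficients of $x^\delta$, we see that its maximal minors are coprime and that one has degree $(d-u-\rho+1)\delta$.

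The kernel of the band matrix is spanned by the first $\rho$ Hankel columns. Hence the maximal minors of these columns are, up to sign, a common nonzero multiple of the complementary minors of the band matrix. By coprimality the multiplier is a polynomial. Therefore

$$(d-u-\rho+1)\delta\le\rho j,\qquad\text{so}\qquad\delta=O(q^{1/10}).\tag{2.23}$$

We replace $\Phi$ by an irreducible factor that vanishes for at least a fraction $1/u$ of these sites. This does not increase $\delta$ or $\rho$, and (2.22) follows.

Next we show that $\Phi$ is the restriction of a polynomial that does not depend on $\alpha$ and $\beta$. Let $\mathcal D=\partial_\alpha-x\partial_\beta$, acting with $x$ and $Y$ fixed. By (2.20), the derivation $\partial_\alpha-\sigma_s\partial_\beta$ of $K$ annihilates $\sigma_s$, and hence $H_s(\sigma_s)$. Applying it to (2.22), we find that $\mathcal D\Phi$ vanishes at the same points as $\Phi$. Their resultant in $Y$ has degree at most $\rho(2\delta+1)<|I|$, so it is zero. As $\Phi$ is irreducible, $\mathcal D\Phi$ is a $K(x)$-multiple of $\Phi$. Thus $\mathcal D$ annihilates the ratios of the coefficients $\Phi_l$.

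If $y=\alpha x+\beta$, then $K(x)=\mathbb C(x,y,\alpha)$, and $\mathcal D$ is $\partial_\alpha$ in these variables. So the ratios lie in $\mathbb C(x,y)$. Clearing denominators gives $\Psi=\sum\Psi_l(x,y)Y^l$, with coprime coefficients, such that $\Psi(x,\alpha x+\beta,Y)$ is a $K(x)$-multiple of $\Phi$. The common zeros of the $\Psi_l$ are finitely many points of $\mathbb C^2$, and none is on the line $y=\alpha x+\beta$. Hence the multiplier is in $K$. It follows that $\Psi$ is irreducible and has total degree $\delta$ in $x$ and $y$. Because $\sigma_s$ is transcendental over $\mathbb C$, (2.22) gives the identities

$$\Psi(x,sx-s^e,H_s(x))\equiv0,\qquad s\in I.\tag{2.24}$$

Suppose that $\rho\ge2$, which can happen only in case (a). Let $\Gamma$ be the reduced projective curve formed by the line at infinity and the zeros of the leading coefficient and the discriminant of $\Psi$ in $Y$. Its degree $D$ is $O(q^{1/10})$. The surface $\Psi=0$ is a connected $\rho$-sheeted covering of the complement of $\Gamma$.

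Zariski's theorem [7, Chap. 4] states that, if a line $\ell$ meets $\Gamma$ in exactly $D$ distinct points, then $\pi_1(\ell\setminus\Gamma)\to\pi_1(\mathbb P^2\setminus\Gamma)$ is onto. Over such a line the covering is connected, so it has no section. By (2.24), no $\ell_s$ with $s\in I$ is such a line.

Restrict the affine equation of $\Gamma$ to $y=ax+b$, and multiply the leading coefficient by the discriminant. This gives a nonzero polynomial in $(a,b)$, of degree at most $2D^2$, that vanishes for all the exceptional lines. Since $e>2D^2$, it remains nonzero when we substitute $(a,b)=(s,-s^e)$. Hence $|I|\le2D^2e=O(q^{9/20})$, contrary to (2.22).

Therefore $\Psi=BY-A$, where $A$ and $B$ are coprime, and $A=H_sB$ on $\ell_s$ for $s\in I$. Suppose that $B$ is not constant. Put $b=\max(\deg B,\deg A-k)$, so that $1\le b\le\delta$, and homogenize $B$, $A$ and $H_s$ to degrees $b$, $b+k$ and $k$. The forms $A$ and $B$ are still coprime. For $s\in I$, the form $A$ is in the ideal $(B,\ell_s)$. Hence $\ell_s$ does not divide $B$, and at each point the intersection multiplicity of $B$ with $A$ is at least that of $B$ with $\ell_s$. No point is on three of the lines, so Bézout's theorem gives

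$$b(b+k)\ge\tfrac12|I|\,b,$$

again contrary to (2.22). Thus $B$ is constant, and all the $H_s$, $s\in I$, are restrictions of the one polynomial $A/B$. The lemma is proved.

The next lemma shows how one pole can be made to select from a list. Let $Z$ be a nonempty finite set of rational numbers in $[1,1+1/(2d)]$, and define

$$g_i(\xi,z)=z^i\,\frac{\xi+1}{\xi-z}=z^i+\frac{z^i(1+z)}{\xi-z},\qquad i=1,\dots,d.\tag{2.25}$$

Let $\Xi$ be a finite set, disjoint from $Z$, that contains $-1$, $-\frac12$, $0$ and $2$, the midpoints of consecutive members of $Z$, and all the numbers $z(1-1/i)$ with $z\in Z$ and $1\le i\le d$. These last numbers lie in $[0,1)$. For $\xi\in\Xi$, let $g_i^-(\xi)$ and $g_i^+(\xi)$ be the least and greatest values of $g_i(\xi,z)$ over $z\in Z$. Choose $\Delta_0\ge1$ greater than all the differences $g_i^+-g_i^-$.

LEMMA 3. *Let $P_1,\dots,P_d,Q$ be real polynomials of degree at most one such that, on $\Xi$,*

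$$|P_i-(g_i^+-\Delta_0)Q|\le\Delta_0|Q|,\qquad |P_i-(g_i^-+\Delta_0)Q|\le\Delta_0|Q|.\tag{2.26}$$

*Then $Q=a(\xi-z)$ and $P_i=az^i(\xi+1)$ for some real $a$ and some $z\in Z$.*

*Proof of lemma.* At each point of $\Xi$, either $P_i=Q=0$ or $g_i^-\le P_i/Q\le g_i^+$. The point $-1$ gives $P_i=a_i(\xi+1)$. Since $g_1(0,z)=-1$, the point 0 gives $Q=a\xi-a_1$. If $Q(-\frac12)=0$, then all the polynomials are zero. Otherwise, because $g_1(-\frac12,z)=-z/(1+2z)$, we have $a\ne0$, and $p=a_1/a$ lies between $\min Z$ and $\max Z$. We scale so that $a=1$.

Let $\xi$ be the midpoint of consecutive members $z<z'$ of $Z$. The function $g_1(\xi,\cdot)$ increases on each side of $\xi$, and it is positive on the left and negative on the right. Its extreme values over $Z$ are therefore taken at $z$ and $z'$, and this excludes $z<p<z'$. (The case $p=\xi$ would force $a_1=0$.) Hence $p\in Z$.

At the midpoint just above $p$, or at $\xi=2$ if $p=\max Z$, the greatest value of $g_i(\xi,\cdot)$ over $Z$ is taken at $p$. Thus $a_i\le p^i$. At $\xi=p(1-1/i)$, the function $z^i/(z-\xi)$ of $z>\xi$ is least at $z=p$, which gives $a_i\ge p^i$. The lemma is proved.

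*The data.* After denominators are cleared, every minor of the linear system (2.21), for $j\le q$ and any $H_s\in\mathcal L_s$, is an integer polynomial in $\alpha$ and $\beta$. Its degree is less than $E$ and its coefficients are less than $2^{E-1}$ in modulus, for a computable $E=U^{O(1)}$. No nonzero polynomial with these bounds vanishes at

$$\alpha=2^E,\qquad\beta=2^{E^2}.$$

We now give $\alpha$ and $\beta$ these values. The rank of (2.21) is unchanged, so Lemma 2 still applies. For $E$ large enough, the $\sigma_s$ are distinct rational numbers.

Choose one nonconstant rational affine map $\psi$ that takes all the values $H(\sigma_s)$, $H\in\mathcal L_s$, into $[1,1+1/(2d)]$. Let $Z_s$ be the set of images for site $s$. Form $\Xi_s$ and $g_i^\pm$ as above, with a common $\Delta_0$. We also include $2^{\lceil U/k\rceil}$ equally spaced points of $(2,3]$ in each $\Xi_s$, to ensure that $N\ge2^{U/k}$. All these numbers have $U^{O(1)}$ bits.

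For a small $h>0$, and for every $s$ and every $\xi\in\Xi_s$, we prescribe the data

$$f_i(\sigma_s+h\xi)=g_i^+(\xi)-\Delta_0,\qquad f_i(\sigma_s+h\xi+h^2)=g_i^-(\xi)+\Delta_0.\tag{2.27}$$

We write $O^*$ for a bound whose constant is $2^{U^{O(1)}}$ and is independent of $h$.

Suppose that the formula is satisfiable. Take $F$ from (I), and put $\phi(x)=\psi(F(x,\alpha x+\beta))$ and $z_s=\phi(\sigma_s)\in Z_s$. The functions

$$R_i(x)=\phi(x)^i+\sum_{s=1}^q\frac{h\,z_s^i(1+z_s)}{x-\sigma_s-hz_s}\tag{2.28}$$

form an approximation of degree $n$. At both points of (2.27), $R_i=g_i(\xi,z_s)+O^*(h)$. Hence the error is at most a number $\Delta=\Delta_0+O^*(h)$ that can be computed in advance. We use this $\Delta$, and $\eta=h$, as the input.

Conversely, suppose that an approximation of degree at most $\lambda n$ has error at most $(1+\eta)\Delta=\Delta_0+O^*(h)$, where $\lambda$ is $2-\varepsilon$ or $\frac32-\varepsilon$. Let $v=(P_1,\dots,P_d,Q)$, normalized so that its largest coefficient has modulus one. For a fixed site $s$, define the vector of linear polynomials

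$$\hat v(\xi)=v(\sigma_s)/h+v'(\sigma_s)\xi.$$

At both points of (2.27), $v/h=\hat v(\xi)+O^*(h)$. Thus $\hat v$ satisfies (2.26) to within $O^*(h)(1+\|\hat v\|)$, the norm being that of the coefficients.

Fix the signs of the last component of $\hat v$ on $\Xi_s$. Then (2.26) becomes a homogeneous system of linear inequalities in $2d+2$ unknowns. Hoffman's theorem [12] bounds the distance to its solution set by a constant times the largest violation. This constant is bounded in terms of inverses of nonsingular square submatrices, so it is $O^*(1)$ however many inequalities there are.

Hence $\hat v$ is within $O^*(h)(1+\|\hat v\|)$ of one of the solutions in Lemma 3. The coefficient of $\xi$ in $\hat v$ is $O^*(1)$, so for small $h$ it follows that $\|\hat v\|=O^*(1)$. We conclude that there are $z_s\in Z_s$ for which $v$ satisfies the equations

$$v(\sigma_s)=0,\qquad P_i'(\sigma_s)=z_s^iQ'(\sigma_s),\qquad s=1,\dots,q,\quad i=1,\dots,d,\tag{2.29}$$

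to within $O^*(h)$.

If (2.29) had only the zero solution among polynomials of degree at most $\lambda n$, then Cramer's rule would give $1=O^*(h)$. We choose $h=2^{-U^{O(1)}}$ small enough to exclude this and to justify the estimates above. Then (2.29) has a nonzero exact solution.

Divide this solution by $\prod_s(x-\sigma_s)$, and make the invertible triangular change of components that replaces the powers of $z$ by the powers of $\psi^{-1}(z)$. The result is a nonzero solution of (2.21), with $H_s\in\mathcal L_s$ and $j=\lfloor\lambda n\rfloor-q$. By (2.17), $j$ satisfies the hypothesis of Lemma 2. Property (II) now shows that the formula is satisfiable.

Thus satisfiability is decided by running an algorithm for $T(\lambda)$ on (2.27), stopping it at its time limit, and checking its output. The construction takes time $2^{O(U/k)}$, so $\log S=O(U/k)$. Since $k$ grows as a fixed power of $U$, a running time $O(\exp((\log S)^{1+c}))$ gives a total of $2^{o(m)}$ when $c$ is small. This contradicts the hypothesis. Finally, $L=U^{O(1)}$ and $\log_2N\ge U/k\ge\sqrt U$, so $L\le(\log N)^C$ and $d\le\log_2N$. Theorem 2 is proved.

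**3. Examples and remarks.** A simple example shows that the sign condition can cost the whole factor 2, even for one function. Let $N=2n+1$ and $f(x_t)=(-1)^t$. If $Q$ is positive at the data points and the $\ell_\infty$ error is less than 1, then $P$ has $2n$ changes of sign, so its degree is at least $2n$. Under (1.2), however, generic data at $2n+1$ points can be interpolated with degree $n$, so the infimum of the error is zero. Theorem 2(a) says more than this example does, because it applies to every polynomial-time method, including those that choose the signs of the denominator freely.

For equally spaced points $\kappa=N-1$, and for Chebyshev points $\kappa=O(N^2)$. If $d$ and $1/\eta$ are at most powers of $N$, then in both cases the running time in Theorem 1 is

$$N^{O((\log N)^4/\varepsilon)}S^{O(1)}.\tag{3.1}$$

The exponent does not depend on $n$, on the ratio of $\Delta$ to the size of the data, or on the distance of the poles from the data points. A best approximation need not exist, be unique or be normal. If $\Delta$ is not known, it can be located by bisection, because a failure of the algorithm proves that no approximation of degree $n$ has error at most $\Delta$.

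Complex data at rational points of the unit circle are also covered. A Möbius transformation carries the points to the real line and preserves the degree, and $\kappa$ is then computed from their images. Theorem 1 places no restriction on the positions of the poles, so it does not supply the stable approximations that are studied in [9] and [19].

The algorithm is not proposed for practical use, and we report no numerical experiments. Its bound is not quasi-polynomial when the points are exponentially clustered. Theorem 2 uses a tolerance $\eta$ that decreases faster than any power of $1/N$, so it does not exclude a polynomial-time algorithm for each fixed $\eta$. Finally, the polynomial-time threshold is determined exactly only when $d$ is allowed to grow. For a single real function in the $\ell_\infty$ norm we have shown, under the exponential time hypothesis, that it lies between $3/2$ and $2$.
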